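\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\Ee}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ee}{\varepsilon}
\newcommand{\Hh}{\mathcal H}
\newcommand{\PR}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tt}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\xx}{\mathbf x}
\newcommand{\one}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The dimension of an optimal e-class\\ and the cost of learning to bet}
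\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
For a properly constrained hypothesis, \citet{clerico2024} showed that the optimal class of e-variables is a finite-dimensional convex set. On such a set, standard betting strategies have logarithmic regret. We ask whether the dimension alone is responsible for this. For independent data, it is. Under a mild compactness condition, any hypothesis whose optimal e-class has \emph{topological} dimension $k$ admits a strategy with expected regret at most $5(k+1)\log(k+1)\,(1+\log T)$, under every i.i.d.\ or exchangeable law. This is sharp up to a factor $O(\log(k+1))$. It requires no smoothness, convex parametrisation or entropy bound, and it covers hypotheses for which every mixture of constant bets has linear worst-case regret. For arbitrary sequences the answer is negative: we construct a hypothesis of dimension at most six on which every strategy can be forced to suffer regret of order $T^{1/13}$.
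\end{abstract}

\section{Introduction}\label{sec:introduction}
In testing by betting, a player gathers evidence against a null hypothesis by choosing an e-variable before each observation and multiplying the resulting e-values. Most e-variables are not worth choosing, because another one pays at least as much on every outcome. \citet{clerico2024} calls a set of e-variables \emph{majorising} if it contains such a replacement for every e-variable, and \emph{optimal} if it is the smallest majorising set. He proves that a hypothesis given by $m$ proper moment constraints has an optimal e-class, made of affine functions of the constraints and indexed by a compact convex subset of $\R^m$. This has since been extended to general constraints by \citet{larsson2026} and to conditional hypotheses by \citet{clerico2026}.

One benefit of this reduction is that a good bet can be learnt quickly. The uniform mixture over the index set earns as much as the best e-variable in hindsight, up to a \emph{regret} of order $m\log T$ after $T$ rounds \citep{cover1991,hazan2007,agrawal2021}. The argument applies whenever the pay-offs are concave in a Euclidean parameter (see \citealp{casgrain2024} for tests based on online convex optimisation). For general hypotheses, the best achievable growth rate of the evidence is now well understood \citep{ram2026,degenne2026}. However, the bounds we know of on the cost of \emph{learning} it, uniformly over the alternatives, require a convex parametrisation or a bound on covering numbers.

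The optimal e-class is attached to the hypothesis itself, with no reference to constraints or parameters. Under pointwise convergence it is a topological space, and so it has a dimension. What does this number say about the testing problem? In particular, does a small dimension suffice to make a good bet easy to learn?

There is reason for doubt. Consider the hypothesis that a random integer takes no value with probability above $1/2$. Its optimal e-class is a star with infinitely many legs. It has dimension one, but it spans an infinite-dimensional space, and every mixture of constant bets has linear worst-case regret on it (\Cref{sec:matroid}). Other optimal e-classes are built on trees or on hyperbolic spaces. Moreover, dimension is preserved by all homeomorphisms, so it would seem to carry no quantitative information.

Our main result (\Cref{thm:main}) is that dimension $k$ nevertheless guarantees expected regret $O(k\log(k+1)\log T)$, for all i.i.d.\ data and with an absolute constant. Since some hypotheses of dimension $k$ require $\frac k2\log T$, only the factor $\log(k+1)$ is left open. We also show that the result cannot come from a worst-case regret bound, because on arbitrary sequences the regret can be polynomial in dimension six (\Cref{thm:adv}). The independence of the data, which is irrelevant to the order of the regret for constrained hypotheses, is thus essential in general.

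The proof turns the dimension into a Helly theorem, and the Helly theorem into a leave-one-out inequality. Several of its ingredients have precedents. Counting the constraints that affect the solution of a convex program is a standard device \citep{gartner2001,calafiore2005}, and \citet{bousquet2020} related Helly numbers and stable compression to proper classification. Leave-one-out analyses of fast rates appear in \citet{forster2002} and \citet{koren2015}. Our randomisation over feasible inequalities resembles the multinomial inference of \citet{dempster1966}, and the volume inequality \eqref{eq:pyramids} comes from \citet{meyer1986}. On the geometric side, the closest works are \citet{dress1984} and \citet{eppstein2013}, on polyhedra whose bounded faces have small dimension. The bounds of the latter grow with the number of inequalities defining the polyhedron, while ours do not. To our knowledge, the topological dimension of a set of admissible e-variables has not been related to a statistical rate before.

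\subsection{Structure}
\Cref{sec:game} recalls the testing game. \Cref{sec:dimension} defines the dimension of a hypothesis and states the main result. The proof takes three steps: a Helly theorem in \Cref{sec:helly}, a stable way of meeting lower bounds on the pay-offs in \Cref{sec:demands}, and the construction of the strategy in \Cref{sec:regret}. \Cref{sec:extensions} deals with tests outside the game and with arbitrary sequences. Applications are in \Cref{sec:applications}, and open questions in \Cref{sec:conclusion}.

\subsection{Notation}
The sample space $\X$ is a standard Borel space, for instance a closed subset of a Euclidean space. We write $\PR_\X$ for the set of probability measures on $\X$, and $\langle P,f\rangle$ for the expectation of $f$ under $P$. We say that $f$ \emph{majorises} $g$, and write $f\succeq g$, if $f(x)\geq g(x)$ for all $x\in\X$. Sets of functions always carry the topology of pointwise convergence, and convex combinations are finite. For a list $\xx=(x_1,\dots,x_n)$, deleting the $i$-th entry gives $\xx_{-i}$.

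The symbol $\dim$ denotes the covering dimension. Thus, $\dim\Y\leq k$ if every finite open cover of $\Y$ has a finite open refinement in which no point belongs to more than $k+1$ sets. The facts we need about it are listed in \Cref{app:topology}.

\section{Regret in the testing game}\label{sec:game}
We use the terminology of \citet{clerico2024}. A \emph{hypothesis} is a non-empty set $\Hh\subseteq\PR_\X$. Its \emph{e-variables} are the Borel functions $E:\X\to[0,+\infty)$ with $\sup_{P\in\Hh}\langle P,E\rangle\leq1$. They form a convex set $\Ee_\Hh$, whose subsets are called \emph{e-classes}. An e-class is \emph{majorising} if each e-variable is majorised by one of its members, and \emph{optimal} if it is also contained in all the majorising e-classes. If each e-variable is majorised by a maximal element of $(\Ee_\Hh,\preceq)$, then these maximal elements form the optimal e-class \citep[Lemma 1]{clerico2024}.

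A \emph{strategy} picks at round $t$ an e-variable $E_t$, as a measurable function of $x_1,\dots,x_{t-1}$. Its cumulative reward is $R_T=\sum_{t=1}^T\log E_t(x_t)$. By Ville's inequality, rejecting $\Hh$ once $R_T$ exceeds $\log(1/\delta)$ is a sequential test of level $\delta$. We compare the reward with the best that any single e-variable could have earned.

\begin{definition}[Regret]
The \emph{regret} of a strategy on $x_1,\dots,x_T$ is
$$\Reg_T=\sup_{E\in\Ee_\Hh}\sum_{t=1}^T\log E(x_t)-R_T\,.$$
\end{definition}

\section{Finite-dimensional hypotheses}\label{sec:dimension}
An optimal e-class need not exist, so we impose a qualitative condition.

\begin{definition}[Regular hypotheses]
A hypothesis is \emph{regular} if it has a majorising e-class that is compact and metrisable.
\end{definition}

Properly constrained hypotheses are regular \citep[Theorem 1 and Lemmas 7 and 16]{clerico2024}. So is any hypothesis on a countable $\X$ with $\sup_{P\in\Hh}P(\{x\})>0$ for all $x$. Indeed, $\Ee_\Hh$ is then pointwise bounded, and it is closed by Fatou's lemma. Our arguments use only the following properties of a compact metrisable majorising e-class.

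\begin{definition}[Pools and targets]
A \emph{pool} is a compact metrisable set $\Theta$ of Borel functions $\X\to[0,+\infty)$, which contains an everywhere positive function, and in which every convex combination of members is majorised by a member. Its maximal elements form the set $\Theta^\star$. A \emph{target} is a closed set $C\subseteq\Theta$ containing every $E\in\Theta$ that majorises a convex combination of members of $C$.
\end{definition}

Targets play the role of convex sets. Any intersection of targets is a target (the intersection of no targets being $\Theta$). The sets $\{E\in\Theta:E\succeq f\}$ and $\{E\in\Theta:\sum_{i=1}^nc_iE(x_i)\geq c\}$, with $c_i\geq0$, are targets. The \emph{envelope} of a non-empty target is $A_C(x)=\max_{E\in C}E(x)$. We let $A=A_\Theta$, which is positive and finite.

We need a consistent way of choosing an element from each target. The complement of the diagonal in $\Theta^2$ is Lindel\"of, so there is a sequence $(y_j)_{j\geq1}$ in $\X$ on which no two members of $\Theta$ agree. For $0\preceq f\preceq A$, let
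$$\rho(f)=\sum_{j\geq1}2^{-j}\sqrt{f(y_j)/A(y_j)}\,.$$
This functional is non-negative, continuous, concave and non-decreasing. In particular, each set $\{E\in\Theta:\rho(E)\geq c\}$ is a target.

\begin{lemma}\label{lemma:select}
On a non-empty target $C$, the functional $\rho$ has a unique maximiser $\pi(C)$, and $\pi(C)\in\Theta^\star$. Moreover, for any Borel probability measure $\nu$ on $\Theta$, the function $x\mapsto\int E(x)\,\nu(\mathrm dE)$ is majorised by a member of $\Theta$.
\end{lemma}
\begin{proof}
A maximiser exists by compactness. Two distinct maximisers would differ at some $y_j$. A member of $\Theta$ majorising their average would then lie in $C$ and have a larger value of $\rho$, by strict concavity of the square root. Likewise, a member of $\Theta$ strictly majorising $\pi(C)$ would lie in $C$ and have a larger value of $\rho$. For the last claim, approximate $\nu$ weakly by finitely supported measures, majorise each of their averages within $\Theta$, and extract a convergent subsequence.
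\end{proof}

Let $\Hh$ be regular, with compact metrisable majorising e-class $\Theta$. Each e-variable $f$ is majorised by $\pi(\{E\in\Theta:E\succeq f\})\in\Theta^\star$, and the members of $\Theta^\star$ are maximal in $\Ee_\Hh$. Hence the optimal e-class exists and equals $\Theta^\star$.

\begin{definition}[Dimension of a hypothesis]
The \emph{dimension} of a regular hypothesis is the covering dimension of its optimal e-class.
\end{definition}

A hypothesis with $m$ proper constraints has dimension at most $m$. We can now state the main result. Throughout, we let
$$\kappa_k=5(k+1)\log(k+1)\,.$$

\begin{theorem}\label{thm:main}
Let $\Hh$ be a regular hypothesis of dimension at most $k$. There is a strategy, restricted to the optimal e-class, such that for every $T\geq1$ and every exchangeable sequence $X_1,\dots,X_T$,
$$\Ex[\Reg_T]\leq\kappa_k(1+\log T)\,.$$
Moreover, $\Ex\big[\log\big(E(X_t)/E_t(X_t)\big)\big]\leq\kappa_k/t$ for every $E\in\Ee_\Hh$ and every $t\leq T$.
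\end{theorem}

The theorem covers independent draws from any $Q\in\PR_\X$, with no moment condition, and any fixed data set revealed in random order. To see that it is nearly sharp, let $\Hh$ consist of the uniform distribution on $k+1$ points. The optimal e-class is the $k$-dimensional simplex of likelihood ratios, and the expected regret is at least the redundancy of the corresponding sequential code. For every strategy, this is at least $\frac k2\log T-O_k(1)$ under some i.i.d.\ law \citep{xie1997}.

\section{A Helly theorem for e-variables}\label{sec:helly}
In this and the next two sections, $\Theta$ is a pool with $\dim\Theta^\star\leq k$, and $h=k+1$. The next proposition is the only place where the dimension enters the proof.

\begin{proposition}\label{prop:helly}
Any family of targets with empty intersection contains at most $k+1$ targets with empty intersection.
\end{proposition}
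\begin{proof}
By compactness, there is a minimal finite subfamily $C_0,\dots,C_d$ with empty intersection. Suppose that $d>k$. We will map a $d$-dimensional simplex into $\Theta^\star$ in a way that contradicts the Knaster--Kuratowski--Mazurkiewicz lemma.

By minimality, we can pick $E_i\in\bigcap_{j\neq i}C_j$. Let $\Sigma$ be the simplex of probability vectors $\tau=(\tau_0,\dots,\tau_d)$, and set $f_\tau=\sum_i\tau_iE_i$. The sets $\Theta\setminus C_i$ form an open cover of $\Theta$. We shrink it to an open cover $O_0,\dots,O_d$ with $\overline{O_i}\cap C_i=\varnothing$. Consider the compact set
$$\Gamma=\bigcup_{i=0}^d\,\{\tau\in\Sigma:\tau_i=0\}\times\overline{O_i}\,.$$
If $\tau_i=0$, then $f_\tau$ is a convex combination of members of $C_i$, so no member of $\overline{O_i}$ majorises it. Thus the open sets $\{(\tau,E):E(y)<(1-\ee)f_\tau(y)\}$, with $y\in\X$ and $\ee\in(0,1)$, cover $\Gamma$. A finite subcover gives a finite $D\subseteq\X$ and a single $\ee\in(0,1)$ for which the non-empty targets
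$$C(\tau)=\{E\in\Theta\;:\;E(y)\geq(1-\ee)f_\tau(y)\text{ for all }y\in D\}$$
satisfy $C(\tau)\cap O_i=\varnothing$ whenever $\tau_i=0$. Define $g:\Sigma\to\Theta^\star$ by $g(\tau)=\pi(C(\tau))$.

We claim that $g$ is continuous. By compactness, it suffices to show that $\tau^l\to\tau$ and $g(\tau^l)\to E$ imply $E=g(\tau)$. Clearly $E\in C(\tau)$. Fix an everywhere positive $E^+\in\Theta$. For $s\in(0,1)$, let $E^s\in\Theta$ majorise
$$(1-s)\,g(\tau)+s\big((1-\ee)f_\tau+\ee E^+\big)\,.$$
Then $E^s$ satisfies the finitely many inequalities defining $C(\tau)$ strictly, so it lies in $C(\tau^l)$ for all large $l$. Hence $\rho(E)\geq\rho(E^s)\geq(1-s)\rho(g(\tau))$. Letting $s\to0$, the uniqueness in \Cref{lemma:select} gives $E=g(\tau)$.

Since $\dim\Theta^\star\leq k$, the cover $(O_i\cap\Theta^\star)_i$ has an open refinement of multiplicity at most $k+1$. Assigning each of its sets to one $O_i$ that contains it and taking unions, we obtain relatively open sets $W_i\subseteq O_i\cap\Theta^\star$ that cover $\Theta^\star$ with multiplicity at most $k+1\leq d$. The open sets $g^{-1}(W_0),\dots,g^{-1}(W_d)$ cover $\Sigma$, the $i$-th misses the facet $\{\tau_i=0\}$, and they have no common point. This contradicts \Cref{lemma:kkm}.
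\end{proof}

For instance, for a regular hypothesis of dimension $k$, a Borel function $f\succeq0$ is an e-variable as soon as $f\one{D}$ is one for every set $D$ of at most $k+1$ points. This follows by considering the targets $\{E:E(x)\geq f(x)\}$. The consequences that we will use are the following.

\begin{lemma}\label{lemma:helly}
Let $C_1,\dots,C_n$ be targets with non-empty intersection $C$, and let $C_{-i}=\bigcap_{j\neq i}C_j$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] For any target $B$, at most $k$ indices $i$ satisfy $B\cap C_{-i}\neq\varnothing$ and $\pi(B\cap C_{-i})\notin C_i$.
\item[(b)] Some $E\in C$ satisfies $E\succeq A_C/h$.
\item[(c)] If $n=h$, then $A_{C_{-i}}\preceq hA_C$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first note that
\begin{equation}\label{eq:few}
\text{a target $B'$ disjoint from $C$ meets $C_{-i}$ for at most $k$ indices $i$.}
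\end{equation}
Indeed, some subfamily of $B',C_1,\dots,C_n$ with at most $k+1$ members has empty intersection. It includes $B'$, as $C\neq\varnothing$, and it includes $C_i$ whenever $B'\cap C_{-i}\neq\varnothing$.

(a) Suppose that the set $I$ of these indices is non-empty. Let $c=\min_{i\in I}\rho(\pi(B\cap C_{-i}))$, attained at $i_0$, and let $B'=B\cap\{\rho\geq c\}$. A member of $B'\cap C$ would maximise $\rho$ on $B\cap C_{-i_0}$, and so it would equal $\pi(B\cap C_{-i_0})$, which is outside $C_{i_0}$. Hence $B'\cap C=\varnothing$. Since $B'$ meets $C_{-i}$ for all $i\in I$, \eqref{eq:few} gives $|I|\leq k$.

(b) Consider the targets $\{E\in C:E(x)\geq A_C(x)/h\}$, for $x\in\X$. Given $h$ points, not necessarily distinct, take for each a member of $C$ attaining the envelope there, and majorise the average within $\Theta$. The result belongs to the $h$ corresponding targets. We conclude by \Cref{prop:helly}.

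(c) Otherwise, for each $i$ there are $E_i\in C_{-i}$, $x_i\in\X$ and $c_i>0$ with $A_C(x_i)<c_i\leq E_i(x_i)/h$. The target $B'=\{E:\sum_{i=1}^hE(x_i)/c_i\geq h\}$ is disjoint from $C$ and contains all of $E_1,\dots,E_h$. This contradicts \eqref{eq:few}.
\end{proof}

\section{Meeting demands}\label{sec:demands}
Before returning to the game, we solve a simpler prediction problem. The player is shown some lower bounds on the pay-offs, and has to find a bet that also satisfies the next one.

\begin{definition}[Demands]
A \emph{demand} is a pair $(x,u)\in\X\times[0,+\infty)$. A function $E$ \emph{meets} it if $E(x)\geq u$. For a list $S$ of demands, $\Theta_S$ is the target of all $E\in\Theta$ that meet each of them. The list is \emph{feasible} if $\Theta_S\neq\varnothing$, and in that case $A_S$ denotes the envelope of $\Theta_S$.
\end{definition}

By \Cref{lemma:helly}(a), the choice $\pi(\Theta_S)$ rarely misses a new demand. When it does, however, it may pay almost nothing, which is very costly on the logarithmic scale. The element from \Cref{lemma:helly}(b) never misses by much, but we have no control on how often it misses. We now combine the two properties.

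\begin{lemma}\label{lemma:demands}
To each feasible list $S$ we can associate a probability measure $\nu_S$ on $\Theta_S$, such that
\begin{equation}\label{eq:floor}
\int E(x)\,\nu_S(\mathrm dE)\geq h^{-5}A_S(x)\qquad\text{for all }x\in\X\,,
\end{equation}
and such that every feasible list $U=((x_i,u_i))_{i=1}^n$ satisfies
\begin{equation}\label{eq:miss}
\sum_{i=1}^n\nu_{U_{-i}}\big(\{E:E(x_i)<u_i\}\big)\leq h-\frac1h\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $F_S=\pi(\Theta_S)$. By \Cref{lemma:helly}(a) with $B=\Theta$,
\begin{equation}\label{eq:F}
F_{U_{-i}}(x_i)<u_i\quad\text{for at most $k$ indices $i$.}
\end{equation}

We construct a second choice $G_S$. Let $S$ have length $n-1$. For $j=1,\dots,h$, let $I_j$ be the set of positions in $\{1,\dots,n-1\}$ congruent to $j$ modulo $h$, so that $|I_j|+1\geq n/h$. Let $S^j$ be the list $S$ with these positions deleted, and define the target
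$$B_j=\{E\in\Theta_{S^j}\;:\;E\succeq h^{-2}A_{S^j}\}\,.$$
\Cref{lemma:helly}(c), applied to the $h$ blocks of demands, gives a $j$ with $A_{S^j}\preceq hA_S$. For this $j$, the member of $\Theta_S$ given by \Cref{lemma:helly}(b) lies in $B_j$. We can therefore take the first $j$ with $B_j\cap\Theta_S\neq\varnothing$, and set $G_S=\pi(B_j\cap\Theta_S)$. Then $G_S\succeq h^{-2}A_{S^j}\succeq h^{-2}A_S$.

Now put $U$ in uniformly random order, and let $S$ be its first $n-1$ demands. Fix $j$, and condition on the permutation outside the positions $I_j\cup\{n\}$. This fixes $B_j$, while the last demand is uniform among the $|I_j|+1$ remaining ones. Apply \Cref{lemma:helly}(a) to these demands, with $B=B_j$. The probability that $B_j\cap\Theta_S$ is non-empty and $\pi(B_j\cap\Theta_S)$ misses the last demand is at most $k/(|I_j|+1)\leq kh/n$. By a union bound over $j$, the function $G_S$ misses the last demand with probability at most $kh^2/n$.

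Let $\nu_S$ be the law of the following random choice. With probability $1-h^{-3}$, take $F_S$. Otherwise, take $G_{S'}$, where $S'$ is a uniformly random reordering of $S$. Then \eqref{eq:floor} holds, and the sum in \eqref{eq:miss} is at most $k+h^{-3}kh^2=h-1/h$.
\end{proof}

\section{Logarithmic regret}\label{sec:regret}
In the game, the observations come without demands. The player will make them up, uniformly at random among the feasible ones. For $\xx\in\X^n$ and $u\in[0,+\infty)^n$, write $(\xx,u)$ for the list $((x_i,u_i))_{i=1}^n$, and let
$$K(\xx)=\{u\in[0,+\infty)^n\;:\;(\xx,u)\text{ is feasible}\}\,,\qquad Z(\xx)=\operatorname{vol}_nK(\xx)\,.$$
Since $\Theta$ is a pool, $K(\xx)$ is compact and convex, with non-empty interior. For the empty list, $K$ is a single point and $Z=1$. We define
\begin{equation}\label{eq:strategy}
\bar E_\xx(y)=\frac1{Z(\xx)}\int_{K(\xx)}\int_\Theta E(y)\,\nu_{(\xx,u)}(\mathrm dE)\,\mathrm du\,,\qquad\hat E_\xx=\pi\big(\{E\in\Theta:E\succeq\bar E_\xx\}\big)\,.
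\end{equation}
The last target is non-empty by \Cref{lemma:select}. All the maps involved are Borel, as we check in \Cref{lemma:borel}. The core of our result is the following deterministic inequality.

\begin{proposition}\label{prop:loo}
For every $n\geq1$, $\xx\in\X^n$ and $E\in\Theta$,
$$\sum_{i=1}^n\log\frac{E(x_i)}{\hat E_{\xx_{-i}}(x_i)}\leq\kappa_k\,.$$
Moreover, $\hat E_{\xx_{-i}}(x_i)\geq A(x_i)/(h^5n)$ for every $i$.
\end{proposition}
\begin{proof}
We compare both pay-offs with the volume ratio $Z(\xx)/Z(\xx_{-i})$. First,
\begin{equation}\label{eq:pyramids}
\sum_{i=1}^nE(x_i)\,Z(\xx_{-i})\leq n\,Z(\xx)\,.
\end{equation}
Indeed, $v=(E(x_i))_{i=1}^n$ lies in $K(\xx)$, and the face $K(\xx)\cap\{u_i=0\}$ is a copy of $K(\xx_{-i})$. The pyramid with this base and apex $v$ lies in $K(\xx)$, and has volume $v_iZ(\xx_{-i})/n$. If $v_i>0$, its points satisfy $u_i/v_i=\min_{j:v_j>0}u_j/v_j$. So the pyramids overlap only in null sets, which gives \eqref{eq:pyramids}.

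Next, let $r_i=\bar E_{\xx_{-i}}(x_i)Z(\xx_{-i})/Z(\xx)$. By Fubini's theorem,
$$Z(\xx)=\int_{K(\xx_{-i})}A_{(\xx_{-i},u_{-i})}(x_i)\,\mathrm du_{-i}\,,$$
so \eqref{eq:floor} gives $r_i\geq h^{-5}$. Writing an expectation as the integral of its tail, we also have
$$r_i=\frac1{Z(\xx)}\int_{K(\xx_{-i})}\int_0^\infty\nu_{(\xx_{-i},u_{-i})}\big(\{E':E'(x_i)\geq u_i\}\big)\,\mathrm du_i\,\mathrm du_{-i}\,.$$
The measure in the integrand is carried by functions that meet the other $n-1$ demands. Hence the integrand vanishes unless $u\in K(\xx)$, and $r_i$ is its average over $K(\xx)$. This domain is the same for all $i$, so \eqref{eq:miss} yields
$$r_i\leq1\,,\qquad\sum_{i=1}^n(1-r_i)\leq h-\frac1h\leq h(1-h^{-5})\,.$$
If $k=0$, then all $r_i=1$. Otherwise, convexity gives $-\log r\leq\frac{1-r}{1-h^{-5}}\,5\log h$ for $r\in[h^{-5},1]$. In both cases, $-\sum_i\log r_i\leq5h\log h=\kappa_k$. Using $\hat E\succeq\bar E$, the bound $\log s\leq s-1$, and \eqref{eq:pyramids}, we get
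$$\sum_{i=1}^n\log\frac{E(x_i)}{\hat E_{\xx_{-i}}(x_i)}\leq\sum_{i=1}^n\log\frac{E(x_i)Z(\xx_{-i})}{Z(\xx)}-\sum_{i=1}^n\log r_i\leq\kappa_k\,.$$
For the last claim, apply \eqref{eq:pyramids} to an $E$ with $E(x_i)=A(x_i)$, and use $r_i\geq h^{-5}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Let $\Theta$ be a compact metrisable majorising e-class, and play $E_t=\hat E_{(X_1,\dots,X_{t-1})}$, which belongs to the optimal e-class $\Theta^\star$. To avoid questions of integrability, we divide all pay-offs by $A$, which leaves the regret unchanged. Let
$$\psi_t=\Ex\left[\max_{E\in\Theta}\frac1t\sum_{i=1}^t\log\frac{E(X_i)}{A(X_i)}\right]\,.$$
The maximum lies in $[-\log h,0]$ by \Cref{lemma:helly}(b), and $\log(E_t(X_t)/A(X_t))$ is bounded by \Cref{prop:loo}. An average over $T$ indices is the mean of the averages over their subsets of size $t$, so exchangeability gives $\psi_T\leq\psi_t$ for $t\leq T$. It also shows that the $t$ leave-one-out pay-offs for $(X_1,\dots,X_t)$, divided by $A$, have the same law. Hence, by \Cref{prop:loo},
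$$\Ex\left[\log\frac{E_t(X_t)}{A(X_t)}\right]\geq\psi_t-\frac{\kappa_k}t\geq\psi_T-\frac{\kappa_k}t\,.$$
Summing over $t\leq T$ bounds the expected regret. The second claim follows because every e-variable $E$ satisfies $\Ex[\log(E(X_t)/A(X_t))]\leq\psi_t$.
\end{proof}

\section{Extensions and limits}\label{sec:extensions}

\subsection{Testing outside the game}
If the test is only required to be valid for i.i.d.\ data, it need not come from a strategy. In that case the factor $\log(k+1)$ can be removed.

\begin{proposition}\label{prop:batch}
Let $\Hh$ be a regular hypothesis of dimension at most $k$, and let $X_1,\dots,X_n$ be independent draws from $P\in\Hh$, with $n\geq k$. Then
$$\Ex\left[\sup_{E\in\Ee_\Hh}\prod_{i=1}^nE(X_i)\right]\leq16^k\binom nk\,.$$
\end{proposition}
\begin{proof}
The set $K(\xx)$ contains the box $\prod_i[0,E(x_i)]$, so it suffices to bound $z_n=\Ex[Z(X_1,\dots,X_n)]$. This is finite, since $z_n\leq\langle P,A\rangle^n\leq h^n$ by \Cref{lemma:helly}(b). Define the e-variable $\bar F_\xx$ as in \eqref{eq:strategy}, with the Dirac mass at $F_S$ in place of $\nu_S$. The computation of $r_i$ above, with \eqref{eq:F} in place of \eqref{eq:miss}, gives
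$$(n-k)Z(\xx)\leq\sum_{i=1}^nZ(\xx_{-i})\bar F_{\xx_{-i}}(x_i)\,.$$
Taking expectations, $(n-k)z_n\leq nz_{n-1}$, and so $z_n\leq\binom nkz_k$. By convexity, $K(\xx,\xx')\supseteq\frac12(K(\xx)\times K(\xx'))$. Therefore $4^{-k}z_k^2\leq z_{2k}\leq\binom{2k}kz_k\leq4^kz_k$, which means that $z_k\leq16^k$.
\end{proof}

By Markov's inequality and a union bound, we obtain a sequential test of level $\delta$ by rejecting once the supremum exceeds $16^k\binom nkn(n+1)/\delta$, for some $n\geq\max(k,1)$. On every path, this costs $O((k+1)\log(n+1))$ relative to the best e-variable in hindsight.

\subsection{Arbitrary sequences}
For properly constrained hypotheses, the regret is logarithmic on every sequence. This does not follow from finite dimension.

\begin{theorem}\label{thm:adv}
There is a regular hypothesis of dimension at most $6$ such that, for every strategy and every $T\geq25$, some sequence $x_1,\dots,x_T$ gives
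$$\Reg_T\geq\tfrac1{80}\big\lfloor(T/25)^{1/13}\big\rfloor\,.$$
\end{theorem}

We describe the hypothesis. For $n\geq1$, let $\Tt_n$ be the complete binary tree of depth $n$, with its graph distance. The two children of each internal node are labelled $+1$ and $-1$. Let $\Tt^p$ consist of the node $p$ and its descendants. Set $\beta_p(v)=s$ if $v$ belongs to the subtree rooted at the child $s$ of $p$, and $\beta_p(v)=0$ otherwise. The sample space is the disjoint union of the sets $\X_n=\Tt_n\times\{\pm1\}$. With
$$\ee=\frac1{100n^6}\,,\qquad a=\frac1{8n^2}\,,\qquad b=\frac{\ee^2}{n^2}\,,$$
we associate to each $v\in\Tt_n$ the function
$$f_v(p,s)=\ee s\beta_p(v)-a\dist(v,\Tt^p)^2-b\dist(v,p)^2\qquad\text{for }(p,s)\in\X_n\,,$$
extended by $f_v=-1$ outside $\X_n$. Distances in $\Tt_n$ are at most $2n$, so $-1\preceq f_v\preceq\ee$. Let
$$\Hh=\{P\in\PR_\X\;:\;\langle P,f_v\rangle\leq0\text{ for every node $v$ of every tree}\}\,.$$
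For each node $p$, the uniform distribution $P_p$ on $\{p\}\times\{\pm1\}$ belongs to $\Hh$. As $\X$ is countable, $\Hh$ is regular.

The e-variable $1+f_v$ bets $\ee$ on each turn of the path from the root to $v$. The two quadratic terms cost it very little along that path. Their role is to make any widely spread combination of these bets non-maximal, which leads to the next lemma (proved in \Cref{app:proofs}).

\begin{lemma}\label{lemma:six}
Every maximal e-variable for $\Hh$ has the form $1+\sum_{v\in V}w_vf_v$, where $V$ has at most six nodes, $w_v\geq0$, and $\sum_{v\in V}w_v\leq1$.
\end{lemma}

\begin{proof}[Proof of \Cref{thm:adv}]
By \Cref{lemma:six}, the optimal e-class is covered by countably many compact convex sets of dimension at most $6$. So $\Hh$ has dimension at most $6$ (\Cref{lemma:dim}).

For the lower bound we descend a tree by majority votes, as in \citet{bendavid2009}. Let $n=\lfloor(T/25)^{1/13}\rfloor$ and $m=25n^{12}=(20\ee)^{-2}$. Start at the root of $\Tt_n$. At an internal node $p$, draw $m$ independent observations from $P_p$, let $\sigma_p$ be the sum of their signs, and move to the child labelled by the sign of $\sigma_p$ (to $+1$ in case of a tie). After $nm\leq T$ rounds we reach a leaf $v$, and we draw the remaining observations from $P_v$. The conditional law of each observation is in $\Hh$, so $\Ex[R_T]\leq0$ by Jensen's inequality.

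Now consider the e-variable $1+f_v$. It equals $1$ on the observations drawn at the leaf. For a strict ancestor $p$ of $v$, we have $|f_v(p,s)-\ee s\beta_p(v)|\leq\ee^2$. Since $\log(1+y)\geq y-y^2$ for $y\geq-1/2$, it follows that $\log(1+f_v(p,s))\geq\ee s\beta_p(v)-5\ee^2$. So the reward collected at $p$ is at least $\ee|\sigma_p|-5m\ee^2$. A sum of $m$ random signs has second moment $m$ and fourth moment at most $3m^2$. By H\"older's inequality, its mean absolute value is at least $\sqrt m/2$. Each of the $n$ levels thus contributes at least $\frac1{40}-\frac1{80}$ in expectation, and $\Ex[\Reg_T]\geq n/80$.
\end{proof}

By \Cref{thm:main}, the same observations would cost only $O(\log T)$ on average if they were shuffled. Also, no majorising e-class of this hypothesis has pay-offs that are concave on a compact convex set of Euclidean parameters, whatever their number. Otherwise, the uniform mixture would have logarithmic regret on every sequence.

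\section{Applications}\label{sec:applications}

\subsection{Testing that a distribution is spread out}\label{sec:matroid}
Let $\X$ be countable, and let $r$ be the rank function of a loopless matroid of finite rank $d$ on $\X$. Define
$$\Hh_r=\{P\in\PR_\X\;:\;P(B)\leq r(B)/d\text{ for all }B\subseteq\X\}\,.$$
With $r(B)=\min(|B|,d)$, this says that the min-entropy of $P$ is at least $\log d$. With $\X=\mathbb Q^d\setminus\{0\}$ and the linear rank, it says that no subspace of dimension $j$ has mass above $j/d$. Both hypotheses involve infinitely many constraints.

\begin{proposition}\label{prop:matroid}
$\Hh_r$ is regular and has dimension at most $d-1$.
\end{proposition}

The proof is in \Cref{app:proofs}. \Cref{thm:main} then gives expected regret at most $5d\log d\,(1+\log T)$, whatever the size of the alphabet.

No mixture of constant bets achieves this. Take the min-entropy hypothesis on $\mathbb N$ with $d=2$. Any e-variable satisfies $E(x)+E(y)\leq2$ for $x\neq y$, so it exceeds $1$ at one point at most. For any prior $\nu$ on $\Ee_\Hh$, we get $\sum_x\nu(\{E:E(x)>1\})\leq1$, and therefore $\inf_x\int E(x)^T\nu(\mathrm dE)\leq1$. If the data are drawn from the Dirac mass at $x$, the e-variable $2\one{\{x\}}$ earns $T\log2$. The worst-case regret of the mixture over i.i.d.\ laws is thus at least $T\log2$.

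\subsection{Data in spaces of non-positive curvature}
Let $\X$ be a compact CAT(0) space, such as a finite metric tree, or a closed ball in hyperbolic space or in the manifold of positive definite matrices. We only use the fact that the distance from a point is convex along geodesics \citep{bridson1999}. For $0<v<(\diam\X)^2/4$, consider the hypothesis that the Fr\'echet variance is at least $v$:
$$\Hh_v=\big\{P\in\PR_\X\;:\;\langle P,\dist(\theta,\cdot)^2\rangle\geq v\text{ for all }\theta\in\X\big\}\,.$$

\begin{proposition}\label{prop:frechet}
$\Hh_v$ is regular and has dimension at most $\dim\X+1$.
\end{proposition}

The proof is again in \Cref{app:proofs}. The resulting regret bound does not depend on the curvature, on the radius, or on the number of branches, although covering numbers depend on all three. Since \Cref{prop:loo} holds for any pool, the same is true for estimation.

\begin{corollary}
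Let $\Y$ be a compact CAT(0) space of dimension $k$, let $\X$ be a standard Borel space, and let $\alpha>0$. Suppose that $\ell:\Y\times\X\to\R$ is continuous in its first argument and Borel in its second, and that each $e^{-\alpha\ell(\cdot,x)}$ is concave along geodesics. There is an estimator $\hat\theta=\hat\theta(X_1,\dots,X_n)\in\Y$ such that, for all i.i.d.\ $X_1,\dots,X_{n+1}$ and all $\theta\in\Y$,
$$\Ex\big[\ell(\hat\theta,X_{n+1})-\ell(\theta,X_{n+1})\big]\leq\frac{\kappa_k}{\alpha(n+1)}\,.$$
\end{corollary}
\begin{proof}
On the disjoint union of $\X$ and $\Y$, let $E_\theta(x)=e^{-\alpha\ell(\theta,x)}$ and $E_\theta(y)=1+\diam\Y-\dist(\theta,y)$. These values are positive, and concave in $\theta$ along geodesics. The map $\theta\mapsto E_\theta$ is continuous and injective, so its image is a pool homeomorphic to $\Y$. Apply \Cref{prop:loo} to $(X_1,\dots,X_{n+1})$ and take expectations. The $n+1$ terms are bounded above and have the same law.
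\end{proof}

By comparison, the bounds for exponential weights on such spaces \citep{paris2020} depend on how a prior is spread over the space.

\section{Conclusion}\label{sec:conclusion}
The topological dimension of the optimal e-class bounds the cost of learning to bet from exchangeable data, much as the number of constraints does for a properly constrained hypothesis. The two notions behave differently on arbitrary sequences, where finite dimension is compatible with polynomial regret.

Several questions remain. We do not know whether the factor $\log(k+1)$ in \Cref{thm:main} is needed, although \Cref{prop:batch} removes it outside the game. Our lower bound concerns the worst hypothesis of a given dimension, and we do not claim that every such hypothesis is equally hard. The dimension six and the exponent $1/13$ in \Cref{thm:adv} have not been optimised, and it would be interesting to find the smallest dimension in which logarithmic regret can fail. Finally, the strategy \eqref{eq:strategy} is explicit, but we have made no attempt to compute it efficiently.

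\appendix
\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of \Cref{lemma:six}]
Let $E$ be a maximal e-variable. We first show that it is built on a single tree, and then that it uses at most six nodes.

\emph{A single tree.} Fix $N\geq2$. A distribution on $\X_1\cup\dots\cup\X_N$ belongs to $\Hh$ as soon as it satisfies the constraints from the first $N$ trees. By Farkas' lemma, $E\leq1+\sum_vw_vf_v$ on this finite set, for some non-negative weights on the nodes of these trees. If $v$ and $v'$ lie in different trees, then $f_v+f_{v'}\preceq0$, so subtracting $\min(w_v,w_{v'})$ from both weights preserves the inequality. We can thus assume that all the weight is on one tree $\Tt_{n(N)}$. Evaluating at a point from another of the first $N$ trees gives $\sum_vw_v\leq1$.

Now let $N\to\infty$. If $n(N)\to\infty$, then $E\preceq1$. Otherwise, along a subsequence, $n(N)$ is constant and the weights converge. In both cases, $E$ is majorised by $1+\sum_{v\in\Tt_n}w_vf_v$, for some $n$ and some non-negative weights of sum at most $1$. This function is an e-variable, so it equals $E$.

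\emph{Moving two nodes towards each other.} Suppose that $V=\{v:w_v>0\}$ has at least seven nodes, and let $z$ be one of maximal depth. The only possible neighbour of $z$ in $V$ is its parent, so at least five nodes $v\in V$ satisfy $\dist(v,z)\geq2$. For such a $v$, let $q=q(v)$ be the deepest common ancestor of $v$ and $z$ (possibly $v$ itself). It is a strict ancestor of $z$. Let $v'$ and $z'$ be the neighbours of $v$ and $z$ on the path that joins them, and set
$$\Delta_v=f_{v'}+f_{z'}-f_v-f_z\,.$$
This function vanishes outside $\X_n$. We claim that, on $\X_n$,
\begin{equation}\label{eq:move}
\Delta_v(p,s)\geq\begin{cases}
2b-\ee&\text{if $p=q$ and $\dist(v,q)\leq1$;}\\
2b+a-\ee&\text{if $p$ lies strictly between $q$ and $z$;}\\
2b&\text{otherwise.}
\end{cases}
\end{equation}

We consider the three terms of $f$ separately. At the $j$-th node of the path, the distance from $p$ is $|j-j_0|+c$ for some $j_0$ and $c\geq0$. Its square is $j^2$ plus a convex function of $j$. As the path has length at least two, the term in $b$ contributes at least $2b$.

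The distance from $\Tt^p$ is non-negative and convex along the path, so the term in $a$ contributes at least $0$. It contributes at least $a$ if $p$ \emph{separates} the pair, meaning that one of $v$ and $z$ is a strict descendant of $p$ and the other is outside $\Tt^p$. Indeed, the first then stays in $\Tt^p$, while the second moves one step closer to it. Every $p$ strictly between $q$ and $z$ separates the pair.

Finally, $\beta_p$ differs at the two ends of an edge only if $p$ is its upper end, and then it differs by $1$. A node $p\neq q$ is the upper end of at most one of the edges $vv'$ and $zz'$, and in that case it separates the pair. As $a\geq\ee$, this proves \eqref{eq:move} for $p\neq q$. If $q$ is the upper end of both edges, then $v$ and $z$ are siblings and the two changes cancel. So the loss at $q$ is at most $\ee$. If $\dist(v,q)\geq2$, then also $\dist(z,q)\geq2$, neither edge touches $q$, and there is no loss. This proves \eqref{eq:move}.

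\emph{Combining the moves.} We now find a non-negative combination $\Delta$ of the functions $\Delta_v$ that is positive on $\X_n$. If $\dist(v,q(v))\geq2$ for one of the five nodes, take $\Delta=\Delta_v$. Otherwise, each $v$ is either $q(v)$, or the child of $q(v)$ on the side opposite to $z$. At most two of the five nodes then share the same $q(v)$. So there are $v_1,v_2,v_3$ among them for which $q_i=q(v_i)$ have strictly increasing depth. Let
$$\Delta=\Delta_{v_1}+L\Delta_{v_2}+L^2\Delta_{v_3}\,,\qquad L=10n^4\,.$$
Our constants satisfy $2bL^2=2\ee$ and $a-\ee\geq L\ee$. By \eqref{eq:move},
$$\Delta(q_1,s)\geq2bL^2-\ee>0\,,\quad\Delta(q_2,s)>(a-\ee)-L\ee\geq0\,,\quad\Delta(q_3,s)>L(a-\ee)-L^2\ee\geq0\,,$$
and $\Delta$ is positive at all the other points of $\X_n$.

The combination $\Delta$ removes weight only from nodes of $V$. Hence, for small $\gamma>0$, the function $E+\gamma\Delta$ equals $1+\sum_vw'_vf_v$ with all $w'_v\geq0$. It is an e-variable that strictly majorises $E$, a contradiction.
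\end{proof}

\begin{proof}[Proof of \Cref{prop:matroid}]
The uniform distribution on any basis belongs to $\Hh_r$, and each point belongs to a basis. So $\Hh_r$ is regular, and its e-variables are bounded by $d$. For each non-empty flat $V$, the function $d\one{V}/r(V)$ is an e-variable.

We follow the greedy argument of \citet{edmonds1971}. Fix an e-variable $E$. For $s\geq0$, let $V(s)$ be the flat spanned by $\{E>s\}$. For $j=1,\dots,d$, let $s_j$ be the length of the interval $\{s\geq0:r(V(s))\geq j\}$. For any $\ee>0$, the set $\{E>s_j-\ee\}$ has rank at least $j$. We can thus build a basis $\{x_1,\dots,x_d\}$, one point at a time, with $E(x_j)>s_j-\ee$. Since $\sum_jE(x_j)\leq d$, letting $\ee\to0$ gives $\int_0^\infty r(V(s))\,\mathrm ds=\sum_js_j\leq d$. Consequently,
$$E\preceq\int_0^\infty\one{V(s)}\,\mathrm ds+\Big(1-\frac1d\sum_{j=1}^ds_j\Big)\one{\X}\,,$$
and the right-hand side is a convex combination of the e-variables $d\one{V}/r(V)$, with $V$ ranging over a chain of non-empty flats. Such a chain has at most $d$ members, and there are countably many chains. The optimal e-class is therefore covered by countably many simplices of dimension at most $d-1$, and we conclude by \Cref{lemma:dim}.
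\end{proof}

\begin{proof}[Proof of \Cref{prop:frechet}]
Let $f_\theta=v-\dist(\theta,\cdot)^2$ and $c=(\diam\X)^2/4-v>0$. Fix two points at distance $\diam\X$. Each $f_\theta$ is at most $-c$ at one of them. Let $\Theta$ be the set of non-negative functions of the form $1+\lambda f_\theta$, with $(\lambda,\theta)\in[0,1/c]\times\X$. It is an e-class. It is compact and metrisable, as a Hausdorff continuous image of a compact metric space.

We show that $\Theta$ is majorising. Fix an e-variable $E$ and a finite $D\subseteq\X$ containing the two points. Let $N\subseteq\R^D$ be the cone of vectors that are majorised on $D$ by some $\lambda f_\theta$, with $\lambda\geq0$. It is convex, because $\theta\mapsto f_\theta(x)$ is concave along geodesics. It is closed, because the two points keep $\lambda$ bounded on bounded subsets of $N$. If the restriction of $E-1$ were outside $N$, a separating functional would be non-negative. After normalisation, it would be a distribution $P$ on $D$ with $\langle P,f_\theta\rangle\leq0$ for all $\theta$ and $\langle P,E\rangle>1$, which is impossible. Hence the closed set of pairs $(\lambda,\theta)\in[0,1/c]\times\X$ with $E\leq1+\lambda f_\theta$ on $D$ is non-empty. By compactness, one pair works for every $D$.

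For $\lambda>0$, the function $1+\lambda f_\theta$ determines $\theta$, its unique maximiser, and then $\lambda$. So $\Theta$ is the union of $\{1\}$ and of countably many compact sets homeomorphic to subsets of $[0,1/c]\times\X$. We conclude by \Cref{lemma:dim}.
\end{proof}

\section{Technical results}\label{app:tech}

\subsection{Some results from topology}\label{app:topology}
The first lemma collects classical facts, for which we refer to Chapter 1 of \citet{engelking1978}.

\begin{lemma}\label{lemma:dim}
Let $\Y$ be a separable metrisable space. Its subspaces have dimension at most $\dim\Y$, and $\dim(\Y\times[0,1])\leq\dim\Y+1$. If $\Y$ is a countable union of closed sets of dimension at most $k$, then $\dim\Y\leq k$. Moreover, $\dim\R^k=k$.
\end{lemma}

\begin{lemma}[Knaster--Kuratowski--Mazurkiewicz]\label{lemma:kkm}
Let $V_0,\dots,V_d$ be an open cover of the simplex of probability vectors $(\tau_0,\dots,\tau_d)$, with each $V_i$ disjoint from $\{\tau_i=0\}$. Then the sets $V_i$ have a common point.
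\end{lemma}
\begin{proof}
Shrink the cover to a closed one. The face spanned by the vertices with indices in $I$ is covered by the sets with indices in $I$, which is the assumption of the classical lemma.
\end{proof}

\subsection{Measurability}

\begin{lemma}\label{lemma:borel}
For lists of any fixed length, the feasible lists form a Borel set, and the maps $(S,x)\mapsto A_S(x)$, $S\mapsto F_S$, $S\mapsto G_S$, $\xx\mapsto Z(\xx)$ and $\xx\mapsto\hat E_\xx$ are Borel. So is $(\xx,y)\mapsto\hat E_\xx(y)$.
\end{lemma}
\begin{proof}
The evaluation $(E,x)\mapsto E(x)$ is continuous in $E$ and Borel in $x$, so it is jointly Borel. We use the Arsenin--Kunugui theorem \citep[Theorem 18.18]{kechris1995}: if $\Omega$ is standard Borel and a Borel set $\Gamma\subseteq\Omega\times\Theta$ has $\sigma$-compact sections $\Gamma_\omega$, then $\{\omega:\Gamma_\omega\neq\varnothing\}$ is Borel.

Suppose that the sections are targets. Applying the theorem to $\Gamma\cap\{\rho\geq c\}$ shows that $\omega\mapsto\max_{\Gamma_\omega}\rho$ is Borel. Hence $\omega\mapsto\pi(\Gamma_\omega)$ has a Borel graph, and is a Borel map on its Borel domain. It remains to check that each family of targets we used is a Borel set.

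This is clear for $\{(S,E):E\in\Theta_S\}$. It settles feasibility and $F_S$, and then $Z$ by Fubini's theorem. It also settles $A_S(x)$, since $A_S(x)\geq u$ exactly when $S$ followed by $(x,u)$ is feasible. For $G_S$, the relation $E\succeq h^{-2}A_{S^j}$ fails exactly when some $E'\in\Theta_{S^j}$ is not majorised by $h^2E$. The latter condition is open in $(E,E')$, so the set of such $E'$ is $\sigma$-compact, and the theorem shows that the relation is Borel in $(S,E)$.

Finally, the average over $K(\xx)$ of the measures $\nu_{(\xx,u)}$ is a probability measure on $\Theta$ that is a Borel function of $\xx$. The set of pairs $(\nu,E)$ with $E(y)\geq\int E'(y)\,\nu(\mathrm dE')$ for all $y$ is closed, for the weak topology on measures. So $\{(\xx,E):E\succeq\bar E_\xx\}$ is Borel, and so is $\xx\mapsto\hat E_\xx$.
\end{proof}

\end{document}
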